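\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\xs}{x^\star}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\diva}{\texttt{DivA}\xspace}
\newcommand{\divavr}{\texttt{DivA-VR}\xspace}
\newcommand{\grads}{\texttt{GraDS}\xspace}
\newcommand{\sgd}{\texttt{SGD}\xspace}

\title{\diva: Gradient Diversity is the Effective Number of Functions\\
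in Accelerated Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horv\'ath, Mishchenko and Richt\'arik multiply the step size of \sgd by the adjusted gradient diversity. Their method needs the stochastic gradients at the solution, and its guarantee is linear in the condition number $\kappa$. We prove that the largest value $\Gamma$ of this diversity determines the optimal complexity of smooth strongly convex stochastic optimization. Our first method, \diva, uses each sample once. For convex smooth samples it needs $\cO(\sqrt{\Gamma\kappa}\log(1/\epsilon))$ gradients on top of the statistical term. Under strong growth this improves the known factor $\min\{\kappa,\Gamma\sqrt\kappa\}$ and settles a question of Mishkin, Pilanci and Schmidt. Our second method, \divavr, minimizes a sum of $N$ functions without interpolation using $\cO((N+\sqrt{\Gamma\kappa})\log(\kappa/\epsilon))$ gradients. Thus $\Gamma$ replaces $N$ under the square root in the classical bound $N+\sqrt{N\kappa}$. A variant needs no problem constants. We also treat minibatches and nonconvex samples, and we prove lower bounds for all randomized algorithms that match up to absolute constants.
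\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \big\{f(x)\eqdef\E_\xi f(x,\xi)\big\},
\end{equation}
with minimizer $\xs$ and unbiased gradients $\nabla f(\cdot,\xi)$, in two access models. In the \emph{streaming} model, each round draws $n$ fresh samples and evaluates each of them at one point. In the \emph{finite-sum} model, $f=\frac1N\sum_{i=1}^Nf_i$, and a method may evaluate any $f_i$ at any point.

Suppose for now that the samples are convex and $L$-smooth, that $f$ is $\mu$-strongly convex, and write $\kappa=L/\mu$. We omit factors $\log(1/\epsilon)$. If the model is overparameterized, meaning that $\xs$ minimizes every sample, then \sgd needs $\kappa$ gradients \citep{gower}. Without further assumptions no streaming method does better, although momentum can reduce the number of rounds \citep{ws21,ilan}. For finite sums, accelerated variance reduction needs $N+\sqrt{N\kappa}$ gradients \citep{katyusha,lanzhou,kovalev}, and the term $\sqrt{N\kappa}$ is unavoidable in the worst case \citep{ws16}. With nonconvex components it becomes $N^{3/4}\sqrt\kappa$ \citep{katx,zhougu}.

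These bounds ignore \textbf{how different the sampled gradients are}. \citet{yin} measured this by the gradient diversity, which compares the mean squared norm of the gradients with the squared norm of their mean. \citet{hmr} introduced the \emph{adjusted} diversity, in which $\nabla f(\xs,\xi)$ is first subtracted from each gradient. Their method \grads multiplies the step size $1/L$ by this ratio. It converges linearly, but it must know the vectors $\nabla f(\xs,\xi)$, and neither it nor their momentum variant has an accelerated guarantee. They ask for a variance-reduced method that reaches the exact solution, and for a way to dispense with $L$.

For overparameterized models, an upper bound $\Gamma$ on the diversity is the strong growth condition \citep{schmidt,vaswani}. Stochastic Nesterov methods then need $\Gamma\sqrt\kappa$ gradients \citep{vaswani,agnes}. Since $\Gamma$ can be as large as $\kappa$, this can be worse than \sgd \citep{mass}. \citet{mishkin} announced a $\sqrt\Gamma$ dependence, later reported an error in the proof, and left open which dependence is correct. Accelerated streaming rates in terms of a different parameter are known for least squares \citep{jain,mass} and for generalized linear prediction \citep{chen}. Those results rely on the linear structure of the model.

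\section{Contributions}
Acceleration accumulates noise, and the usual remedy is to shrink the step size by a factor depending on $\Gamma$. We instead apply momentum only once per epoch of about $\Gamma$ samples. Our main observation is that such an epoch cancels its own multiplicative noise. In expectation it acts like an exact proximal step whose length is the \grads step size $\Gamma/L$. This leads to the following results; see also Table~\ref{tab}.

\begin{itemize}
\item \textbf{\diva}: We give a streaming method whose number of rounds is optimal in the diversity, the smoothness constants, the batch size and the noise at the solution (Theorem~\ref{thm:diva}). In the basic setting, its epochs can be runs of plain \sgd (Proposition~\ref{prop:sgd}).
\item \textbf{\divavr}: For finite sums we obtain linear convergence to the exact minimizer with $\sqrt{\Gamma\kappa}$ in place of $\sqrt{N\kappa}$. Neither overparameterization nor the gradients at $\xs$ are needed (Theorem~\ref{thm:vr}).
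\item \textbf{Unknown constants}: The finite-sum method can be run without knowing smoothness, strong convexity or diversity, at an extra cost that does not depend on the accuracy (Theorem~\ref{thm:free}).
\item \textbf{Optimality}: In both models we prove matching lower bounds for arbitrary randomized algorithms (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Gradient evaluations, without logarithms. The function $f$ is strongly convex, and $\kappa$ uses the smoothness constant of the row.}
\label{tab}
\medskip
\begin{tabular}{|l|l|c|c|}
\hline
Model & Samples & Earlier bounds & This paper\\ \hline
Streaming, overparameterized & convex, smooth & $\min\{\kappa,\Gamma\sqrt\kappa\}$ & $\sqrt{\Gamma\kappa}$\\
Streaming, overparameterized & mean-square smooth & $\min\{\kappa^2,\Gamma\sqrt\kappa\}$ & $\Gamma^{3/4}\sqrt\kappa$\\ \hline
Finite sum & convex, smooth & $N+\sqrt{N\kappa}$ & $N+\sqrt{\Gamma\kappa}$\\
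Finite sum & mean-square smooth & $N+N^{3/4}\sqrt\kappa$ & $N+\Gamma^{3/4}\sqrt\kappa$\\ \hline
\end{tabular}
\end{table}

\section{Notations and Assumptions}
We write $D_F(x,y)\eqdef F(x)-F(y)-\ip{\nabla F(y),x-y}$ and $R\eqdef\n{x^0-\xs}$. The noise at the solution, $\sigma^2\eqdef\E\ns{\nabla f(\xs,\xi)}$, is assumed finite. The symbols $\cO$, $\Omega$ and $\Theta$ hide only absolute constants, which we have not optimized.

\begin{assumption}[Smoothness and convexity]\label{ass:smooth}
The function $f$ is convex and $L_f$-smooth. For some $\bar L,L\in[L_f,\infty]$ and all $x,y$,
\[
\E\ns{\nabla f(x,\xi)-\nabla f(y,\xi)}\le\min\big\{\bar L^2\ns{x-y},\ 2L\,D_f(x,y)\big\}.
\]
An infinite constant means that the corresponding bound is not imposed.
\end{assumption}
Convex $L$-smooth samples satisfy both bounds with $\bar L=L$ \citep[Theorem 2.1.5]{nesterov}. The first bound alone allows nonconvex samples.

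\begin{assumption}[Bounded adjusted diversity]\label{ass:div}
For some $\Gamma\ge1$ and all $x$,
\[
V(x)\eqdef\E\ns{\nabla f(x,\xi)-\nabla f(\xs,\xi)}\le\Gamma\ns{\nabla f(x)}.
\]
\end{assumption}

\begin{assumption}[Strong convexity]\label{ass:sc}
The function $f$ is $\mu$-strongly convex with $\mu>0$.
\end{assumption}

The ratio $V(x)/\ns{\nabla f(x)}$ is the population form of the adjusted diversity of \citet{hmr}. Their rates involve the infimum of the diversity, whereas ours involve its supremum. Under Assumptions~\ref{ass:smooth} and~\ref{ass:sc}, the ratio is at most $\min\{L/\mu,\bar L^2/\mu^2\}$. So Assumption~\ref{ass:div} is automatic when $\bar L$ or $L$ is finite, and we always take $\Gamma$ no larger than this minimum.

\begin{definition}[Diversity step size and work]
We set
\begin{equation}\label{eq:gamma}
\gamma\eqdef\max\Big\{\frac1{L_f},\frac{\sqrt\Gamma}{\bar L},\frac\Gamma L\Big\},
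\qquad
W\eqdef\frac{\Gamma}{\sqrt{\gamma\mu}}
=\min\Big\{\Gamma\sqrt{\frac{L_f}\mu},\ \Gamma^{3/4}\sqrt{\frac{\bar L}\mu},\ \sqrt{\frac{\Gamma L}\mu}\Big\}.
\end{equation}
\end{definition}
Note that $1\le\gamma L_f\le\Gamma$ and $\gamma\mu\le1$. In the basic setting $L_f=\bar L=L$, we have $\gamma=\Gamma/L$ and $W=\sqrt{\Gamma\kappa}\le\kappa$.

\section{Accelerated Methods with the Diversity Step Size}
All proofs are in the supplementary materials.

\subsection{An Epoch that Cancels its Own Noise}
The classical bound $V(q)\le2L(f(q)-f(\xs))$ compares $q$ with the solution. Bounded diversity allows a comparison with any point $p$. Define
\[
\Psi_F(p,q)\eqdef D_F(p,q)+\frac1{2\gamma}\ns{p-q}+\gamma\ns{\nabla F(p)}.
\]

\begin{lemma}\label{lem:local}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:div}, $V(q)\le\frac{3\Gamma}\gamma\Psi_f(p,q)$ for all $p,q$. The same holds with $D_f(q,p)$ in place of $D_f(p,q)$.
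\end{lemma}

We will also apply our method to regularized objectives, so we isolate the property that it uses.

\begin{definition}[Admissible oracle]
Let $F$ be convex and $(L_f+1/\gamma)$-smooth. An unbiased estimator $g$ of $\nabla F$ is \emph{$s$-admissible} if
\begin{equation}\label{eq:adm}
\E\ns{g(q)-\nabla F(q)}\le\frac{12\Gamma}\gamma\Psi_F(p,q)+s^2\qquad\text{for all }p,q.
\end{equation}
\end{definition}
Since $\E\ns{\nabla f(q,\xi)}\le2V(q)+2\sigma^2$, the streaming oracle is admissible for $f$ with $s^2=2\sigma^2$.

An \emph{epoch} of length $m$ from a point $y$ is defined as follows. Let $\omega_t=\frac{2t}{m(m+1)}$, $A_t=\sum_{i\le t}\omega_i$ and $w_0=z_0=y$. For $t=1,\dots,m$, set
\begin{equation}\label{eq:epoch}
q_t=\tfrac{t-1}{t+1}w_{t-1}+\tfrac2{t+1}z_{t-1},\qquad
z_t=y-\frac{4\gamma}{1+A_t}\sum_{i\le t}\omega_ig_i,\qquad
w_t=\tfrac{t-1}{t+1}w_{t-1}+\tfrac2{t+1}z_t,
\end{equation}
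where $g_t$ averages $n$ independent copies of $g(q_t)$. The epoch returns $(w,z)=(w_m,z_m)$. Put
\[
m_0\eqdef\Big\lceil\max\big\{6\sqrt{1+\gamma L_f},\ 12000\,\Gamma/n\big\}\Big\rceil .
\]

\begin{theorem}\label{thm:epoch}
If $g$ is $s$-admissible for $F$ and $m\ge m_0$, then for every $u\in\R^d$,
\begin{equation}\label{eq:prox}
\E F(w)-F(u)\le\frac{\ns{y-u}-\E\ns{z-u}}{4\gamma}+\frac{9\gamma s^2}{mn}.
\end{equation}
\end{theorem}

For $s=0$, this is the inequality satisfied by an exact proximal step of length $2\gamma$. The multiplicative noise leaves no error term for momentum to amplify.

The recursion \eqref{eq:epoch} is accelerated stochastic approximation \citep{lan12} applied to a proximal subproblem, and returning two points is an idea from gradient sliding \citep{lan16}. The new step is to use the resulting inequality twice. Its first use, at the proximal point of $\E w$, shows that the accumulated noise is dominated by the regularization term. Its second use gives \eqref{eq:prox}.

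\subsection{Diversity with Momentum: \diva}
Algorithm~\ref{alg:diva} places the epoch inside an accelerated proximal point loop \citep{guler,catalyst}. A related stochastic scheme, \texttt{RECAPP} \citep{recapp}, uses a multilevel estimator to remove the bias of the inner solver. Inequality \eqref{eq:prox} makes such a correction unnecessary here.

\begin{algorithm}[t]
\caption{Diversity acceleration (\diva)}\label{alg:diva}
\begin{algorithmic}
\State \textbf{Input:} $x^0=v^0\in\R^d$, number of epochs $K$, epoch length $m$, batch size $n$
\For{$k=1,\dots,K$}
\State $\tau_k=2/(k+1)$, \quad $y^k=(1-\tau_k)x^{k-1}+\tau_kv^{k-1}$
\State Run an epoch from $y^k$ and call its output $(x^k,z^k)$
\State $v^k=v^{k-1}+(z^k-y^k)/\tau_k$
\EndFor
\end{algorithmic}
\end{algorithm}

If $F$ is $\lambda$-strongly convex with $\gamma\lambda\le1$, we restart the method. Let
\[
K=\lceil4/\sqrt{\gamma\lambda}\,\rceil,\qquad M_\lambda\eqdef5m_0/\sqrt{\gamma\lambda}.
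\]
Given a budget $T\ge M_\lambda$, put $r=\lfloor T/(Km_0)\rfloor$. Run \diva $r$ times with $m=m_0$, and then once with each $m=2^im_0$, $i=1,\dots,\lfloor\log_2r\rfloor$. Each run starts at the output of the previous one. We denote the final point by $\cR_\lambda(F,x^0,T)$. This schedule does not depend on $s$.

\begin{theorem}\label{thm:diva}
Let $g$ be $s$-admissible for $F$, and let $x_F$ minimize $F$. For $m\ge m_0$, \diva satisfies
\begin{equation}\label{eq:cvx}
\E F(x^K)-F(x_F)\le\frac{\ns{x^0-x_F}}{\gamma K^2}+\frac{9\gamma Ks^2}{mn}.
\end{equation}
If $F$ is $\lambda$-strongly convex, $\gamma\lambda\le1$ and $T\ge M_\lambda$, then $\hat x=\cR_\lambda(F,x^0,T)$ takes at most $3T$ rounds and
\begin{equation}\label{eq:sc}
\E F(\hat x)-F(x_F)\le\frac\lambda2\,e^{-T/M_\lambda}\ns{x^0-x_F}+\frac{600s^2}{\lambda nT}.
\end{equation}
In particular, under Assumptions~\ref{ass:smooth}--\ref{ass:sc} and for $\epsilon\le1/2$, the streaming method reaches $\E\ns{\hat x-\xs}\le\epsilon R^2$ in a number of rounds of order
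\begin{equation}\label{eq:rounds}
\Big(\sqrt{\frac{L_f}\mu}+\frac Wn\Big)\log\frac1\epsilon+\frac{\sigma^2}{n\mu^2\epsilon R^2}.
\end{equation}
\end{theorem}

Section~\ref{sec:lower} shows that \eqref{eq:rounds} is optimal, which answers the question of \citet{mishkin}. In terms of $L_f$ alone, the linear dependence on $\Gamma$ obtained by \citet{vaswani} is tight. In terms of the smoothness $L$ of convex samples, the correct dependence is $\sqrt\Gamma$, and the rate is never worse than that of \sgd. For $\sigma=0$, the optimal speedup is linear in $n$ up to a batch size of order $\Gamma/\sqrt{\gamma L_f}$, which lies between $\sqrt\Gamma$ and $\Gamma$.

When $L<\infty$ and $n=1$, a simpler epoch with small constants is enough.

\begin{proposition}\label{prop:sgd}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:div} hold, $\eta\le1/(12L)$ and $\eta m\ge\Gamma/L$. Run \sgd, $x_{t+1}=x_t-\eta\nabla f(x_t,\xi_t)$, from $x_0=y$. Set $z=x_m$ and $w=m^{-2}\sum_{i,t=0}^{m-1}x_{i+t}$. Then for every $u$,
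\[
\E f(w)-f(u)\le\frac{\ns{y-u}-\E\ns{z-u}}{2\eta m}+2\eta\sigma^2 .
\]
If $\sigma=0$, Algorithm~\ref{alg:diva} with these epochs satisfies $\E f(x^K)-f(\xs)\le2LR^2/(\Gamma K^2)$.
\end{proposition}

With $\eta=1/(12L)$, an epoch costs at most $2\lceil12\Gamma\rceil$ gradients, and restarts give the complexity $\sqrt{\Gamma\kappa}\log(1/\epsilon)$. Outer Nesterov momentum around many inner steps is also used in practice \citep{diloco}. For comparison, the momentum theorem of \citet{hmr} decays as $1/K$.

\subsection{Finite Sums without Overparameterization: \divavr}
From now on $n=1$, so $m_0=\lceil12000\,\Gamma\rceil$ and $M\eqdef M_\mu=\Theta(W)$. Given an anchor $\tilde x$, we use the estimator of \citet{svrg},
\begin{equation}\label{eq:svrg}
\tilde g(q)=\nabla f_i(q)-\nabla f_i(\tilde x)+\nabla f(\tilde x),\qquad i\text{ uniform on }\{1,\dots,N\}.
\end{equation}
Its variance is at most $2V(q)+2V(\tilde x)$. The anchor thus stands in for the solution that \grads needs, at the price of additive noise $V(\tilde x)$.

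To make progress we must reduce $V$ itself. Algorithm~\ref{alg:vr} does so with proximal steps of decreasing length, a variant of the recursive regularization used to make gradients small \citep{small,foster}. Classical accelerated variance reduction computes a full gradient for every outer momentum step. Here one full gradient serves a whole stage.

\begin{algorithm}[t]
\caption{One stage of \divavr}\label{alg:vr}
\begin{algorithmic}
\State \textbf{Input:} anchor $\tilde x$, budget $T\ge M$
\State Let $\mu_j=16^j\mu$, and let $J$ be the largest integer with $\gamma\mu_J\le1$
\State Compute $\nabla f(\tilde x)$, and set $y_0=\cR_\mu(f,\tilde x,T)$ using the oracle \eqref{eq:svrg}
\For{$j=0,\dots,J$}
\State $F_j(x)=f(x)+\frac{\mu_j}2\ns{x-y_j}$
\State $y_{j+1}=\cR_{\mu_j}(F_j,y_j,2^{-j}T)$ using the oracle $\tilde g(q)+\mu_j(q-y_j)$
\EndFor
\State \textbf{Output:} new anchor $x^+=y_{J+1}$
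\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:vr}
Let a finite sum satisfy Assumptions~\ref{ass:smooth}--\ref{ass:sc}, and put $\Phi(x)\eqdef V(x)/\Gamma+\mu^2\ns{x-\xs}$. There are absolute constants $C_1,C_2$ with the following properties. A stage costs at most $N+18T$ gradients and satisfies
\begin{equation}\label{eq:stage}
\E\Phi(x^+)\le C_1\big(e^{-T/M}+\sqrt{\Gamma/T}\big)\Phi(\tilde x).
\end{equation}
For $T=C_2(N+M)$ this factor is at most $1/4$. For $\epsilon\le1/2$, repeated stages then reach $\E\ns{\hat x-\xs}\le\epsilon R^2$ with a number of gradients of order
\begin{equation}\label{eq:fs}
N+\Big(\frac N{\log(2+N/\Gamma)}+W\Big)\log\frac{L_f}{\mu\epsilon}.
\end{equation}
\end{theorem}

In the basic setting with bounded $\Gamma$ and $\kappa=N^2$, this lowers the cost from $N^{3/2}$ to $N$, up to the logarithm. A denominator like the one in \eqref{eq:fs}, with $\kappa$ in place of $\Gamma$, was found by \citet{hannah} for $N\gg\kappa$.

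\subsection{Removing the Problem Constants}
The definition of $\Gamma$ involves $\xs$, so its value will rarely be known. For finite sums, the exact gradient at each anchor reveals whether a guess of the constants is working. Guess-and-check schemes of this kind are known in deterministic optimization \citep{loz}.

\begin{theorem}\label{thm:free}
There is a method whose only inputs are $x^0$ and $\epsilon\in(0,1)$ with the following guarantee. On every finite sum satisfying Assumptions~\ref{ass:smooth}--\ref{ass:sc}, it almost surely returns $\hat x$ with $\ns{\nabla f(\hat x)}\le\epsilon\ns{\nabla f(x^0)}$, and its expected number of gradient evaluations is
\[
\cO\Big((N+W)\Big(\log\frac1\epsilon+\log^5(2W)\Big)\Big).
\]
\end{theorem}

\subsection{The Diversity of Quadratic Problems}
Let $f(x,\xi)=\frac12x^\top H_\xi x-b_\xi^\top x$ and $H=\E H_\xi$. The best $\Gamma$ is the smallest number with $\E H_\xi^2\preceq\Gamma H^2$, whatever the vectors $b_\xi$ are. Suppose that the $H_\xi$ share an eigenbasis, as in deconvolution with random filters, and have eigenvalues $h_j(\xi)$. Then
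\[
\Gamma=\max_j\ \E h_j^2\big/(\E h_j)^2 .
\]
This measures how unevenly the samples see each direction. It does not depend on the relative sizes of the means $\E h_j$, so it can stay bounded while $\kappa$ and $N$ grow. In contrast, least squares with centered Gaussian features has $\Gamma=2+\operatorname{tr}(H)/\mu$. There our bound only matches \sgd, and the method of \citet{jain} can be faster.

\section{Lower Bounds}\label{sec:lower}
We allow arbitrary randomized algorithms. They may observe function values, query anywhere in $\R^d$, and use different points within a round.

\begin{theorem}\label{thm:lower}
Fix $L_f\le\min\{\bar L,L\}$, $\Gamma\ge2$ and $\mu>0$ with $\gamma\mu\le1/2$. Let $\epsilon$ be below a suitable absolute constant. Suppose that an algorithm guarantees $\E\ns{\hat x-\xs}\le\epsilon R^2$, in every dimension, on all problems of its model that satisfy Assumptions~\ref{ass:smooth}--\ref{ass:sc} and $\n{x^0-\xs}\le R$.
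\begin{itemize}
\item[(a)] In the streaming model with noise at most $\sigma^2$ at the solution, its number of rounds is at least an absolute constant times \eqref{eq:rounds}.
\item[(b)] In the finite-sum model with $N\ge\Gamma$, its number of evaluations is
\[
\Omega\Big(N+\Big(\frac N{\log(2+N/\Gamma)}+W\Big)\log\frac1\epsilon\Big).
\]
\end{itemize}
\end{theorem}

Part (b) matches \eqref{eq:fs} once $\epsilon\le\mu/L_f$. For $\Gamma>N$ in the basic setting, part (b) applied with diversity $N$ matches the method of \citet{kovalev}. Hence, for $N\ge2$, $2\le\Gamma\le\kappa/2$ and small $\epsilon\le1/\kappa$, the complexity of convex smooth finite sums is
\[
\Theta\Big(N+\Big(\frac N{\log(2+N/\Gamma)}+\sqrt{\min\{N,\Gamma\}\,\kappa}\Big)\log\frac1\epsilon\Big).
\]

The hard instances combine known devices. These are the chain quadratic of \citet{nesterov}, the random rotations and flat regions of \citet{ws16}, the orthogonal blocks of \citet{lanzhou}, and rarely informative samples \citep{ws21,arjevani}. Our task is to arrange them so that the diversity stays below $\Gamma$.

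\section{Conclusion}
We determined the complexity of smooth strongly convex optimization with bounded adjusted gradient diversity, for streams and for finite sums. The powers $N$, $N^{3/4}$ and $N^{1/2}$ of finite-sum theory reappear as $\Gamma$, $\Gamma^{3/4}$ and $\Gamma^{1/2}$, even when no sample is seen twice. For finite sums these rates need no knowledge of the problem.

Our streaming method does need its constants, and all our bounds use the worst diversity over $\R^d$. It remains open whether the epoch length can be set from the diversity observed during the run, with a guarantee that depends only on those observations.

\clearpage
\appendix
\part*{Supplementary Materials}
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
Let $D$ be either $D_f(p,q)$ or $D_f(q,p)$. Minkowski's inequality and the two assumptions give the first two bounds below. The third follows from $V(q)\le\Gamma\ns{\nabla f(q)}$ and $\ns{\nabla f(q)-\nabla f(p)}\le2L_fD$. Thus
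\begin{equation}\label{eq:three}
\sqrt{V(q)}\le\min\big\{\sqrt{2LD},\ \bar L\n{p-q},\ \sqrt{2\Gamma L_fD}\big\}+\sqrt\Gamma\,\n{\nabla f(p)}.
\end{equation}
Put $a=D+\ns{p-q}/(2\gamma)$ and $b=\gamma\ns{\nabla f(p)}$. Whichever term attains the maximum defining $\gamma$, the right-hand side is at most $\sqrt{\Gamma/\gamma}\,(\sqrt{2a}+\sqrt b)$. Finally, $(\sqrt{2a}+\sqrt b)^2\le3(a+b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:epoch}}
\begin{proof}
Write $h=4\gamma$ and $\zeta_t=g_t-\nabla F(q_t)$. By \eqref{eq:adm}, the variance grows at most quadratically in the query point, so all iterates have finite second moments. Note that $A_m=1$, $\omega_t/A_t=2/(t+1)$ and $w_t=A_t^{-1}\sum_{i\le t}\omega_iz_i$. Define the finite numbers
\[
S=\sum_t\omega_t\E\ns{z_t-y},\qquad
\cD(u)=\sum_t\omega_t\E D_F(u,q_t),\qquad
\cE=h\sum_t\omega_t^2\,\E\ns{\zeta_t}.
\]

\emph{Step 1: an inequality for every fixed $u$.} The point $z_t$ minimizes the quadratic
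\[
x\mapsto\omega_t\ip{g_t,x}+\frac{\omega_t}{2h}\ns{x-y}+\frac{1+A_{t-1}}{2h}\ns{x-z_{t-1}},
\]
whose Hessian is $\frac{1+A_t}hI$. With $b_t=\frac{1+A_t}{2h}\ns{z_t-u}$, this gives
\begin{equation}\label{eq:dual}
\omega_t\ip{g_t,z_t-u}+\frac{\omega_t}{2h}\ns{z_t-y}+\frac1{2h}\ns{z_t-z_{t-1}}
\le\frac{\omega_t}{2h}\ns{y-u}+b_{t-1}-b_t.
\end{equation}
Let $\ell_t$ be the linearization of $F$ at $q_t$. We have $w_t-q_t=\frac{\omega_t}{A_t}(z_t-z_{t-1})$, $\omega_t^2/A_t\le4/m^2$ and $m^2\ge8h(L_f+1/\gamma)$. Smoothness therefore yields
\[
A_tF(w_t)\le A_{t-1}\ell_t(w_{t-1})+\omega_t\ell_t(z_t)+\frac1{4h}\ns{z_t-z_{t-1}}.
\]
Here $\ell_t(w_{t-1})\le F(w_{t-1})$ and
\[
\ell_t(z_t)=F(u)-D_F(u,q_t)+\ip{g_t,z_t-u}-\ip{\zeta_t,z_{t-1}-u}-\ip{\zeta_t,z_t-z_{t-1}}.
\]
The term $\ip{\zeta_t,z_{t-1}-u}$ has mean zero. Also,
$-\omega_t\ip{\zeta_t,z_t-z_{t-1}}\le h\omega_t^2\ns{\zeta_t}+\frac1{4h}\ns{z_t-z_{t-1}}$.
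We insert \eqref{eq:dual}, sum over $t$ and take expectations:
\begin{equation}\label{eq:master}
\E F(w)-F(u)+\cD(u)+\frac S{2h}\le\frac{\ns{y-u}-\E\ns{z-u}}h+\cE.
\end{equation}
Neither $S$ nor $\cE$ depends on $u$. It remains to show that $\cE\le\frac S{2h}+\frac{9\gamma s^2}{mn}$.

\emph{Step 2: the queries stay near $y$.} Hardy's weighted inequality \citep[Chapter IX]{hlp} states that
\[
\sum_t\omega_t\Big(A_t^{-1}\sum_{i\le t}\omega_ir_i\Big)^2\le4\sum_t\omega_tr_t^2\qquad\text{for all }r_t\ge0.
\]
Hence $\sum_t\omega_t\E\ns{w_t-y}\le4S$. We have $q_1=y$. For $t\ge2$, the point $q_t$ lies between $w_{t-1}$ and $z_{t-1}$, and $\omega_t\le2\omega_{t-1}$. Therefore
\begin{equation}\label{eq:hardy}
\sum_t\omega_t\E\ns{q_t-y}\le2(4S+S)=10S.
\end{equation}

\emph{Step 3: bounding the noise.} Let $\bar w=\E w$. Jensen's inequality gives $\ns{\bar w-y}\le S$. Let $p$ minimize $F(x)+\frac1{2\gamma}\ns{x-\bar w}$, and put $P=\gamma\ns{\nabla F(p)}$. The point $p$ is deterministic and $\bar w-p=\gamma\nabla F(p)$, so
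\[
\E F(w)\ge F(\bar w)\ge F(p)+P,\qquad \ns{y-p}\le2S+2\gamma P.
\]
Taking $u=p$ in \eqref{eq:master} gives
\[
\frac P2+\cD(p)\le\frac{3S}{2h}+\cE.
\]
By \eqref{eq:hardy}, $\sum_t\omega_t\E\ns{p-q_t}\le2\ns{y-p}+20S\le24S+4\gamma P$. Consequently,
\[
\sum_t\omega_t\E\Psi_F(p,q_t)\le\cD(p)+3P+\frac{48S}h\le\frac{57S}h+6\cE.
\]
Now use \eqref{eq:adm} at this $p$, together with $\omega_t\le2/m$ and $96\Gamma/(mn)\le1/120$:
\[
\cE\le\frac{96\Gamma}{mn}\Big(\frac{57S}h+6\cE\Big)+\frac{8\gamma s^2}{mn}
\le\frac{19S}{40h}+\frac{\cE}{20}+\frac{8\gamma s^2}{mn}.
\]
Rearranging gives $\cE\le\frac S{2h}+\frac{9\gamma s^2}{mn}$. Substituting this into \eqref{eq:master} proves \eqref{eq:prox}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diva}}
\begin{proof}
Write $h=4\gamma$, $\delta=9\gamma s^2/(mn)$, $\Delta_k=\E F(x^k)-F(x_F)$ and $d_k=\E\ns{v^k-x_F}$. Condition on the first $k-1$ epochs and apply \eqref{eq:prox} with $u=(1-\tau_k)x^{k-1}+\tau_kx_F$. Since $y^k-u=\tau_k(v^{k-1}-x_F)$ and $z^k-u=\tau_k(v^k-x_F)$, convexity gives
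\[
\frac{\Delta_k}{\tau_k^2}\le\frac{1-\tau_k}{\tau_k^2}\Delta_{k-1}+\frac{d_{k-1}-d_k}h+\frac\delta{\tau_k^2}.
\]
The coefficient $(1-\tau_k)/\tau_k^2=(k^2-1)/4$ vanishes for $k=1$ and is at most $\tau_{k-1}^{-2}$ afterwards. Summing, we obtain
\begin{equation}\label{eq:outer}
\Delta_K\le\frac{4d_0}{hK^2}+K\delta,
\end{equation}
which is \eqref{eq:cvx}.

In the restarted method, $16\le\gamma\lambda K^2\le25$. Hence $Km_0\le M_\lambda$ and $r\ge1$. The number of rounds is at most $3rKm_0\le3T$. By \eqref{eq:cvx}, a run from $x$ ends with expected gap at most
\[
\frac18\cdot\frac\lambda2\ns{x-x_F}+\frac{225s^2}{\lambda nKm}.
\]
Moreover, $\frac\lambda2\ns{x-x_F}\le F(x)-F(x_F)$, and $m$ at most doubles between runs. By induction, the expected gap after the $j$th run, whose epochs have length $m$, is at most
\[
8^{-j}\frac\lambda2\ns{x^0-x_F}+\frac{300s^2}{\lambda nKm}.
\]
The last run has $j\ge r\ge T/(2M_\lambda)$ and $Km\ge T/2$. Since $\sqrt8>e$, this proves \eqref{eq:sc}.

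For \eqref{eq:rounds}, take $F=f$, $\lambda=\mu$ and $s^2=2\sigma^2$. Because $\gamma L_f\ge1$, we have $M_\mu=\cO(\sqrt{L_f/\mu}+W/n)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sgd}}
\begin{proof}
Let $\E_i$ denote expectation given $x_0,\dots,x_i$, and let $u$ be determined by these points. Expand $\ns{x_{t+1}-u}$ and use $\E\ns{\nabla f(x,\xi)}\le2V(x)+2\sigma^2$. This gives
\begin{equation}\label{eq:regret}
\frac1m\sum_{t=i}^{i+m-1}\E_i\big[f(x_t)-f(u)+D_f(u,x_t)-\eta V(x_t)\big]
\le\frac{\ns{x_i-u}-\E_i\ns{x_{i+m}-u}}{2\eta m}+\eta\sigma^2.
\end{equation}
Let $p$ minimize $f(x)+\frac L{2\Gamma}\ns{x-x_i}$, and put $P=\frac\Gamma L\ns{\nabla f(p)}$. Then $\ns{x_i-p}\le\eta mP$ and $f(x_i)=f(p)+D_f(x_i,p)+P$. By \eqref{eq:three},
\[
\eta V(x)\le3\eta L(D+P)\le\tfrac14(D+P)\qquad\text{for }D\in\{D_f(p,x),D_f(x,p)\}.
\]
So \eqref{eq:regret} with $u=p$ yields
\[
\frac1m\sum_{t=i}^{i+m-1}\E_if(x_t)\le f(p)+\frac34P+\eta\sigma^2\le f(x_i)-\eta V(x_i)+\eta\sigma^2.
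\]
Average over $i=0,\dots,m-1$ and take expectations. The left side is then at least $\E f(w)$ by convexity. The right side is bounded by \eqref{eq:regret} with $i=0$, since $D_f\ge0$. This proves the first claim. The second follows from \eqref{eq:outer} with $h=2\eta m$ and $\delta=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vr}}
\begin{proof}
Each call of \eqref{eq:svrg} costs two gradients, and the budgets sum to at most $3T$. By Theorem~\ref{thm:diva}, a stage costs at most $N+18T$.

Write $\Phi=\Phi(\tilde x)$. Let $p_j$ minimize $F_j$, so that $\nabla f(p_j)=\mu_j(y_j-p_j)$. Define nonnegative numbers by
\[
G_j^2=\E\ns{\nabla f(p_j)},\qquad
\delta_j^2=2\mu_j\E\big[F_j(y_{j+1})-F_j(p_j)\big],\qquad
\beta_j^2=2^j\Gamma/T.
\]
Strong convexity gives $\mu_j^2\E\ns{y_{j+1}-p_j}\le\delta_j^2$. Since $4^J\le(\gamma\mu)^{-1/2}\le T/\Gamma$, we have
\begin{equation}\label{eq:beta}
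\sum_{j=0}^J\beta_j\le4\beta_J\le4(\Gamma/T)^{1/4}\le4.
\end{equation}

\emph{Step 1: the error in each subproblem.} For every $p$,
\[
\nabla F_j(p)=\big(\nabla f(p)-\nabla f(p_j)\big)+\mu_j(p-p_j).
\]
The two summands have nonnegative inner product, so $\n{\nabla f(p)}\le\n{\nabla F_j(p)}+\n{\nabla f(p_j)}$. Together with $D_f\le D_{F_j}$, this gives $\Psi_f\le2\Psi_{F_j}+2\gamma\ns{\nabla f(p_j)}$.

The variance of \eqref{eq:svrg} is at most $2V(q)+2\Gamma\Phi$. By Lemma~\ref{lem:local}, the oracle is admissible for $f$ with $s^2=2\Gamma\Phi$. Conditionally on $y_j$, the oracle for $F_j$ is admissible with $s^2=12\Gamma\ns{\nabla f(p_j)}+2\Gamma\Phi$. The required smoothness holds because $\mu_j\le1/\gamma$. Finally, $2^{-j}T/M_{\mu_j}=2^jT/M\ge2^j$. Hence \eqref{eq:sc} yields
\begin{align}
\mu^2\E\ns{y_0-\xs}&\le\big(e^{-T/M}+2400\beta_0^2\big)\Phi,\label{eq:y0}\\
\delta_j&\le\big(e^{-2^{j-1}}+120\beta_j\big)G_j+49\beta_j\sqrt\Phi.\label{eq:delta}
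\end{align}

\emph{Step 2: the gradients stay small.} For any point $p$, put $a=\nabla f(p)$ and $b=\mu_j(y_j-p)$. Monotonicity of $\nabla f$ reads $\ip{\nabla f(p_j)-a,\ b-\nabla f(p_j)}\ge0$. So $\nabla f(p_j)$ lies in the ball with diameter $[a,b]$, and
\[
\n{\nabla f(p_j)}\le\n{\nabla f(p)}+\mu_j\n{y_j-p}.
\]
Use this with $p=\xs$ for $j=0$ and with $p=p_{j-1}$ for $j\ge1$. By Minkowski's inequality,
\[
G_0^2\le\mu^2\E\ns{y_0-\xs},\qquad G_{j+1}\le G_j+16\delta_j.
\]
Insert \eqref{eq:delta} and unroll the recursion. By \eqref{eq:beta}, the product $\prod_j(1+16e^{-2^{j-1}}+1920\beta_j)$ is bounded by an absolute constant. With \eqref{eq:y0}, we obtain
\begin{equation}\label{eq:GJ}
G_J^2+\delta_J^2=\cO\big(G_0^2+\beta_J^2\Phi\big)=\cO\big(e^{-T/M}+\sqrt{\Gamma/T}\big)\Phi.
\end{equation}

\emph{Step 3: the new anchor.} We have $F_J(x^+)-F_J(p_J)=D_f(x^+,p_J)+\frac{\mu_J}2\ns{x^+-p_J}$ and $1/\gamma<16\mu_J$. The second form of Lemma~\ref{lem:local} therefore gives
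\[
\E V(x^+)/\Gamma\le384\,\delta_J^2+3G_J^2.
\]
Also, $\mu\n{x^+-\xs}\le\mu_J\n{x^+-p_J}+\n{\nabla f(p_J)}$. Hence $\E\Phi(x^+)\le386\,\delta_J^2+5G_J^2$, and \eqref{eq:GJ} proves \eqref{eq:stage}.

\emph{Step 4: the total cost.} Let $T=C_2(N+M)$ and $\rho=\min\{T/M,\frac12\log(T/\Gamma)\}$. The factor in \eqref{eq:stage} is at most $2C_1e^{-\rho}$. Since $M\ge\Gamma$, a large enough $C_2\ge2$ makes it at most $e^{-\rho/2}\le1/4$. Moreover,
\begin{equation}\label{eq:equiv}
\max\big\{\mu^2\ns{x-\xs},\ \ns{\nabla f(x)}/\Gamma\big\}\le\Phi(x)\le2\ns{\nabla f(x)}.
\end{equation}
In particular, $\Phi(x^0)\le2L_f^2R^2$, so $\big\lceil\frac2\rho\log\frac{2L_f^2}{\mu^2\epsilon}\big\rceil$ stages suffice. Each costs $\cO(T)$. Since $T/\Gamma\ge2+N/\Gamma$, we have $T/\rho=\cO(M+N/\log(2+N/\Gamma))$. This gives \eqref{eq:fs}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}
\begin{proof}
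We may assume $\nabla f(x^0)\ne0$. A stage with $T=C_2(N+M)$ depends on the problem constants only through $(\mu,\gamma,\Gamma)$. Call a guess $(\hat\mu,\hat\gamma,\hat\Gamma)$ \emph{valid} if $\hat\mu\le\mu$, $\hat\gamma\le\gamma$ and $\hat\Gamma\ge\Gamma$.

The analysis of a stage used these three constants only through Assumptions~\ref{ass:div} and~\ref{ass:sc}, Lemma~\ref{lem:local}, and the inequalities $\gamma\mu\le1$ and $\gamma L_f\le\Gamma$. All of these persist for a valid guess. For Lemma~\ref{lem:local}, this is because $\frac\Gamma\gamma\Psi_f$ is nondecreasing in $\Gamma$ and nonincreasing in $\gamma$. By \eqref{eq:equiv}, the anchors $x_0,x_1,\dots$ produced by a valid guess satisfy
\begin{equation}\label{eq:valid}
\E\ns{\nabla f(x_t)}\le2\hat\Gamma\,4^{-t}\ns{\nabla f(x_0)}.
\end{equation}

\emph{The method.} Pick any $x'\ne x^0$ and compute $\lambda_0=\n{\nabla f(x')-\nabla f(x^0)}/\n{x'-x^0}$, which lies in $[\mu,L_f]$. At level $i=0,1,\dots$, run one \emph{trial} for each guess
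\[
\hat\Gamma=2^a,\qquad\hat\gamma\hat\mu=4^{-b},\qquad\hat\mu=4^{-c}\lambda_0,
\]
where $a,b,c\ge0$ are integers with $a+b\le i$ and $c\le i$. A trial starts from the anchor $x_0$ with the smallest gradient so far, initially $x^0$. It performs stages until the test
\[
\ns{\nabla f(x_t)}\le8\hat\Gamma\,2^{-t}\ns{\nabla f(x_0)}
\]
fails. The method stops as soon as an anchor reaches the target accuracy.

\emph{The cost up to a given level.} Level $i$ has at most $(i+1)^3$ trials, and each of its stages costs $\cO(N+2^i)$. Suppose that one of these trials performs $t$ stages, and put
\[
\Delta=\log_2\Big(\ns{\nabla f(x_0)}\Big/\min_{j<t}\ns{\nabla f(x_j)}\Big).
\]
The test holds at $t-1$, so $t\le i+4+\Delta$. Every trial starts from the best anchor so far, and no anchor in these minima reaches the target. Hence the values $\Delta$ sum to at most $\log_2(1/\epsilon)$ over all trials. If $I$ is the last level, the total cost is therefore
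\[
\cO\big((N+2^I)(\log(1/\epsilon)+(I+1)^5)\big).
\]

\emph{The last level.} The choice $a=\lceil\log_2\Gamma\rceil$, $c=\lceil\log_4(\lambda_0/\mu)\rceil$ and $b=\lceil\log_4(1/(\gamma\hat\mu))\rceil$ is valid. It has $2^{a+b}\le8W$. It also has $2^c\le2W$, because $L_f/\mu\le W^2$. So every level $i\ge i_0=\lceil\log_2(8W)\rceil$ contains a valid guess.

By \eqref{eq:valid} and Markov's inequality, a valid trial ever fails the test with conditional probability at most $\sum_{t\ge1}2^{-t}/4=1/4$. If it never fails, it reaches the target. Thus $\Pr(I\ge i_0+j)\le4^{-j}$, and taking the expectation of the cost proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We first record the chain construction in the form that we need. A \emph{batch} is a set of value and gradient queries to one function, all chosen before any of them is answered.

\begin{lemma}\label{lem:chain}
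Fix $\alpha,\mu>0$ and integers $B,Q\ge1$, $k\ge0$. Let $\theta\in(0,1)$ solve $\theta+1/\theta=2+\mu/\alpha$. There are a dimension $d$ and random convex $5\alpha$-smooth functions $\chi_1,\dots,\chi_B$ on $\R^d$ with the following properties. The minimizers $x_b^\star$ of $\phi_b=\chi_b+\frac\mu2\ns\cdot$ have a common deterministic norm $r>0$. For any algorithm that makes at most $Q$ queries and outputs $\hat x_1,\dots,\hat x_B$, with probability at least $3/4$,
\[
\ns{\hat x_b-x_b^\star}\ge\theta^{2k}r^2/32\qquad\text{for every $b$ that received at most $k$ batches.}
\]
\end{lemma}

\begin{proof}
Let $J=2k+1$. Independently for each $b$, draw a uniformly random orthonormal family $u_1,\dots,u_J$ in $\R^d$. Put $\ell_1(x)=1-\ip{u_1,x}$, $\ell_j(x)=\ip{u_{j-1}-u_j,x}$ for $j\ge2$, and $\rho(x)=\sqrt{1+\ns x}$. For a small $\delta\in(0,1)$, define
\[
\chi_b(x)=\frac\alpha2\sum_{j=1}^J\big(|\ell_j(x)|-\delta\rho(x)\big)_+^2+3\alpha J\delta\ns x.
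\]
Its gradient is locally Lipschitz. We have $|\ell_j|\le\sqrt2\rho$, $\n{\nabla\ell_j}\le\sqrt2$, $\n{\nabla\rho}\le1$ and $\n{\nabla^2\rho}\le1/\rho$. So where the $j$th term is positive, its Hessian is within $6\alpha\delta$ of $\alpha\nabla\ell_j\nabla\ell_j^\top$. Since $\sum_j\nabla\ell_j\nabla\ell_j^\top\preceq4I$, the function $\chi_b$ is convex and $5\alpha$-smooth when $\delta\le1/(12J)$.

By reflection symmetry and uniqueness, $x_b^\star=\sum_jc_ju_j$, with coefficients that depend on neither $d$ nor the family. As $\delta\to0$, they converge to the coefficients for the quadratic with $\delta=0$. Those equal
\[
(\theta^j+\theta^{2J+1-j})/(1+\theta^{2J+1})\in(\theta^j,2\theta^j).
\]
Fix $\delta$ so small that $\theta^j\le c_j\le2\theta^j$ and $\delta r\le c_j/2$ for all $j$, where $r^2=\sum_jc_j^2$. As $J>2k$, we get $\sum_{j>k}c_j^2\ge\theta^{2k}r^2/8$.

Say that $x$ has \emph{depth at most $i$} if $|\ip{u_j,x}|\le\frac\delta2\n x$ for all $j>i$. Near such a point, all terms of the sum after the $(i+1)$st vanish. If $x$ has depth at most $k$, then $\ns{x-x_b^\star}\ge\theta^{2k}r^2/32$. Indeed, either $\n x\ge2r$, or $|\ip{u_j,x}|\le c_j/2$ for all $j>k$.

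Consider a modified oracle that answers the $i$th batch to $\chi_b$ using only the terms $j\le i$ of the sum. In the modified run, the points of that batch are functions of the algorithm's seed, the other families, and $u_1,\dots,u_{i-1}$. Given these, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d-J$. By Markov's inequality, for each such point $x$,
\[
\Pr\big(|\ip{u_j,x}|>\tfrac\delta2\n x\big)\le\frac4{\delta^2(d-J)}.
\]
The same bound applies to $\hat x_b$ and $j>k$ on the event that $b$ receives at most $k$ batches. This event, and the output on it, are determined by the seed, the other families, and $u_1,\dots,u_k$.

The number of these bad events is bounded independently of $d$. For large $d$, none occurs with probability at least $3/4$. In that case every modified answer equals the true answer, the two runs coincide, and the relevant outputs have depth at most $k$.
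\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $x^0=0$. The rescaling $f\mapsto t^2f(\cdot/t)$ preserves the constants in Assumptions~\ref{ass:smooth}--\ref{ass:sc}, so we may arrange $\n\xs=R$ in the chain instances. From $2\cosh(\log\theta)=2+\mu/\alpha$ we get
\begin{equation}\label{eq:theta}
\log(1/\theta)\le\min\big\{\sqrt{\mu/\alpha},\ \log(2+\mu/\alpha)\big\}.
\end{equation}
For each chain instance, Lemma~\ref{lem:chain} will give $\E\ns{\hat x-\xs}\ge\theta^{2k}R^2/100$. For $\epsilon\le10^{-4}$, this forces
\begin{equation}\label{eq:k}
k\ge\frac{\log(1/\epsilon)}{4\log(1/\theta)}.
\end{equation}
We also use the following consequence of \eqref{eq:gamma}. If the samples are convex and $(\Gamma/\gamma)$-smooth and $f$ is $(1/\gamma)$-smooth, then Assumption~\ref{ass:smooth} holds, because
\begin{equation}\label{eq:class}
\E\ns{\nabla f(x,\xi)-\nabla f(y,\xi)}\le\frac{2\Gamma}\gamma D_f(x,y)\le\frac\Gamma{\gamma^2}\ns{x-y}.
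\end{equation}

\emph{Part (a).} Let the algorithm use $T$ rounds. We give one instance for each term of \eqref{eq:rounds}.

First take $B=1$, $5\alpha=L_f/2$ and $f(\cdot,\xi)=\phi_1$. This function is $L_f$-smooth and has diversity $1$. Each round is one batch, so we may take $k=T$. Then \eqref{eq:theta} and \eqref{eq:k} give $T=\Omega(\sqrt{L_f/\mu}\log(1/\epsilon))$.

Next take $B=1$, $5\alpha=1/(2\gamma)$ and $f(\cdot,\xi)=\Gamma\xi\phi_1$, where $\xi$ is Bernoulli with mean $1/\Gamma$. Then $f=\phi_1$ is $(1/\gamma)$-smooth, the diversity equals $\Gamma$, there is no noise at the solution, and \eqref{eq:class} applies. With probability at least $3/4$, at most $k=\lfloor4nT/\Gamma\rfloor$ samples have $\xi=1$. Only these samples query $\chi_1$, and we count each as one batch. The error bound of the lemma thus holds with probability at least $1/2$, and $T=\Omega((W/n)\log(1/\epsilon))$.

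Finally take $d=1$ and $f(x,\xi)=\frac\mu2(x-\xi)^2$, with $\xi$ normal with mean $\xs\in[-R,R]$ and variance $\sigma^2/\mu^2$. The diversity is $1$. By Le Cam's two-point method \citep[Chapter 2]{tsybakov}, estimating this mean from $nT$ samples has worst-case squared error $\Omega(\min\{R^2,\sigma^2/(\mu^2nT)\})$. For small $\epsilon$ this gives the last term.

\emph{Part (b).} Let the algorithm use $T$ evaluations. For $B\le N$, write $x=(x_1,\dots,x_B)\in\R^{Bd}$. Assign $\lfloor N/B\rfloor$ indices to each block, and put $\nu=N/\lfloor N/B\rfloor\le2B$. Define
\[
f_i(x)=\frac\mu2\ns x+\nu\chi_b(x_b)\qquad\text{if $i$ is assigned to block $b$},
\]
and $f_i(x)=\frac\mu2\ns x$ for unassigned $i$. Then $f(x)=\sum_b\phi_b(x_b)$. At least half of the blocks receive at most $k=\lfloor2T/B\rfloor$ queries. The expected squared error is therefore at least $\frac3{256}\theta^{2k}R^2$, and \eqref{eq:k} holds.

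To compute the diversity, let $\Delta$ have blocks $\nabla\chi_b(x_b)-\nabla\chi_b(x_b^\star)$. Then $\nabla f(x)=\mu(x-\xs)+\Delta$, where $\ip{\Delta,x-\xs}\ge0$ and $\n\Delta\le5\alpha\n{x-\xs}$. Hence
\[
V(x)=\ns{\nabla f(x)}+(\nu-1)\ns\Delta
\le\Big(1+(\nu-1)\min\big\{1,(5\alpha/\mu)^2\big\}\Big)\ns{\nabla f(x)}.
\]

Choose first $B=\lfloor\Gamma/2\rfloor$ and $5\alpha=1/(2\gamma)$. The diversity is at most $\nu\le\Gamma$, and \eqref{eq:class} applies. Since $B\ge\Gamma/4$, \eqref{eq:theta} and \eqref{eq:k} give $T=\Omega(W\log(1/\epsilon))$.

Choose next $B=N$ and $5\alpha=\mu\Gamma/(2N)$. The diversity is at most $1+\Gamma^2/(4N)\le\Gamma$. Each $f_i$ is $\Gamma\mu$-smooth and $f$ is $\frac32\mu$-smooth, so \eqref{eq:class} applies again. The second bound in \eqref{eq:theta} gives
\[
T=\Omega\Big(\frac{N\log(1/\epsilon)}{\log(2+N/\Gamma)}\Big).
\]
Finally, \eqref{eq:k} makes the integer $k$ positive, so $T\ge N/2$.
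\end{proof}

\end{document}
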